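# DELETING ONE BLOCK GIVES A SHORT PROOF OF THE GRADIENT COMPLEXITY LOWER BOUND FOR PRIVATE ERM UNDER GROWTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In differentially private empirical risk minimization, the private-proxy model counts the first-order evaluations needed by an optimizer that sees each batch only through a $\rho$-zCDP reply. Recently, Anonymous (2026) proved a lower bound in this model for Lipschitz convex objectives with $(\theta,\lambda)$ growth. It has one optimization term and two privacy terms. Their proof uses two hard families, a string-guessing theorem, a mutual-information argument, and a regularized reduction to the growth class. We prove the full theorem from one family, a maximum of Euclidean distances over blocks of coordinates. We compare a run of the optimizer with the run in which one block is deleted. The comparison follows from Hölder's inequality, and a ratio of ball volumes then gives all three terms. The proof invokes no earlier result on privacy or oracle complexity. Under the same hypotheses it also gives a larger privacy term, previously obtained under an extra dimension condition. We also prove the accompanying upper bound with one telescoping sum and no restarts.

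## 1 INTRODUCTION

Differential privacy (Dwork et al., 2006) restricts how much a released quantity can reveal about one input. In *empirical risk minimization* (ERM), the goal is to minimize

$$F(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad w\in\mathcal W\subseteq\mathbb R^d,$$

and private methods commonly release a noisy summary of each minibatch of gradients. The *private-proxy* model of Menart & Nikolov (2026) abstracts such methods. The optimizer submits batches of at most $\bar m$ queries and receives one $\rho$-zero-concentrated differentially private ($\rho$-zCDP) reply per batch. Its *gradient complexity* is the number of evaluations it needs to reach expected excess error $\alpha$.

Anonymous (2026) studies this quantity for $L$-Lipschitz convex components whose average has $(\theta,\lambda)$ growth, with all feasible points within distance $R$ of the minimizers. Put

$$K:=\min\left\{\frac{L^2R^2}{\alpha^2},\ L^2\lambda^{-2/\theta}\alpha^{-2(\theta-1)/\theta}\right\},\qquad \ell:=\log(2+\sqrt K).\tag{1}$$

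Their main theorem (their Theorem 4.1) states that, for small $\alpha$ and $d\gtrsim K$, the complexity is

$$\Omega\left(\max\left\{K,\ \sqrt{\frac{d\ell}{\rho}},\ \frac{d\ell}{\bar m\rho}\right\}\right).$$

They prove the first term and the other two by independent arguments. This leads to a question: *do the optimization cost and the privacy cost have a common proof?* We show that they do. The optimizer must collect enough answers about each of $k$ independent parts of the objective. Privacy determines how many answers are enough, and even without privacy it needs at least one.

**Contributions.** We reprove both principal bounds of Anonymous (2026) over their full parameter ranges, with explicit constants.

**1. Lower bound by deleting a block.** Theorem 4.1 gives the three terms above and also $\Omega(\sqrt{Kd/\rho})$. Its complete proof, in Appendix A, uses the inequalities of Hölder, Jensen and Markov and the scaling of volume. It needs no string guessing, entropy, packing, decoder or regularizer.

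**2. Upper bound without restarting.** Theorem 5.3 gives their bound $O(K\max\{1,\sqrt{d/\rho},d/(\bar m\rho)\})$. A single step-size schedule covers both branches of the minimum in (1).

We do not reprove two supplementary results of that paper: the accelerated upper bound, and the refined batch-size term in their Theorem B7.

## 2 Related Work and Positioning

**The existing proof.** The only earlier proof of the theorem that we know is that of Anonymous (2026). For the term $K$, it adds a Huberized quadratic to $\max_i s_iw_i$, simulates the resulting oracle by string guessing, and applies a theorem of Braun et al. (2017). For the privacy terms, it packs the unit ball, truncates the interaction, and combines Fano's inequality with group privacy and the information chain rule. A class-wide reduction then imposes growth. Garg et al. (2021) give an elementary non-private lower bound for the same signed-coordinate family by tracking the posterior of the signs. Their argument could replace the string-guessing theorem, but the regularization and the whole privacy argument would remain.

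**Lower bounds by hidden directions.** The closest technique to ours is that of Menart & Nikolov (2026). They count the answers that return each hidden direction, and bound the information about that direction given the others. Anonymous (2026, Appendix B.4) develops this approach to prove a refined bound. Several of our steps occur there: a budget per direction chosen by Markov's inequality, a zero budget for the non-private term, and growth obtained from a bounded domain. Our one-block instance is also the distance function of their Theorem B4.

Both of these analyses must pay for the information carried by *which* piece of a maximum is active. Our simplification is to fix the instance and compare the whole run with one in which a piece is absent. Nothing is conditioned on the active pieces, so that cost never arises. Independent blocks also replace random orthonormal frames and spherical-cap estimates. Altering a rarely used part of the input is an old idea, familiar from the hybrid argument of Bennett et al. (1997). Volume arguments for privacy go back to Hardt & Talwar (2010).

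**Privacy accounting.** Our Lemma A1 is a form of group privacy for zCDP (Bun & Steinke, 2016, Proposition 1.9). Lemma A2 is a form of adaptive composition under a fixed budget, as in the Rényi filter of Feldman & Zrnic (2021). We prove the two forms we need directly.

**Subgradient methods under growth.** Our step sizes and averaging weights are those of Lacoste-Julien et al. (2012) for strongly convex objectives; see Grimmer (2019) for quadratic growth. Johnstone & Moulin (2020) and Wang (2025) study decaying steps under more general error bounds. The private estimator is that of Anonymous (2026). Lemma 5.2 lets us apply this known analysis to every $\theta\ge2$.

## 3 Preliminaries and Problem Formulation

We use the model of Anonymous (2026). The norm $\|\cdot\|$ is Euclidean and logarithms are natural. Throughout, $\theta\ge2$, $n,d\in\mathbb N_{\ge1}$, $L,R,\lambda,\rho,\alpha>0$, and $\bar m\in\mathbb N_{\ge1}\cup\{\infty\}$, with $1/\infty=0$.

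**Definition 3.1** (zCDP (Bun & Steinke, 2016))**.** A mechanism is $\rho$-zCDP if its output laws $P,Q$ on any two inputs differing in one entry satisfy $P\ll Q$ and

$$\mathrm D_\beta(P\|Q):=\frac1{\beta-1}\log\mathbb E_Q\left[\left(\frac{dP}{dQ}\right)^{\beta}\right]\le\rho\beta\qquad\text{for all }\beta>1.$$

**Definition 3.2** (Problem class)**.** An instance of $\mathfrak F_{\theta,\lambda}(L,R)$ has a public nonempty closed convex set $\mathcal W\subseteq\mathbb R^d$, with its Euclidean projection $\Pi_{\mathcal W}$ and a public feasible starting point. It has convex $L$-Lipschitz functions $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$, with fixed Borel selections $g_i(w)\in\partial f_i(w)$. Their average $F$ attains its minimum $F^\star$ over $\mathcal W$ on a set $W^\star$, and

$$\operatorname{dist}(w,W^\star)\le R,\qquad F(w)-F^\star\ge\lambda\operatorname{dist}(w,W^\star)^\theta\qquad(w\in\mathcal W).$$

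The instance answers a query $(w,i)\in\mathbb R^d\times[n]$ with $(f_i(w),g_i(w))$.

**Definition 3.3** (Private proxy)**.** An answer $(a,g)\in\mathbb R\times\mathbb R^d$ is *admissible* if $\|g\|\le L$. The *history* consists of the optimizer's random seed, which is independent of the instance, and the replies so far. As a function of the history and the public data, the optimizer either stops with an output $\widehat w$ or submits a batch of at most $\bar m$ queries. The proxy then draws a reply using only the public interaction, the current answers and fresh randomness. For each history and batch, the reply must be $\rho$-zCDP as a function of the array of admissible answers. All spaces are standard Borel, and all rules and kernels are measurable.

**Definition 3.4** (Minimax gradient complexity)**.** An optimizer–proxy pair is *$\alpha$-accurate* if, on every instance, it almost surely stops with $\widehat w\in\mathcal W$ and $\mathbb E[F(\widehat w)-F^\star]\le\alpha$. Its cost on an instance is the expected total number of queries, counting repetitions. We write $\mathfrak T$ for the infimum, over $\alpha$-accurate pairs, of the supremum of the cost over $\mathfrak F_{\theta,\lambda}(L,R)$.

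**Remark 3.5** (Scales)**.** Set

$$A:=(L^\theta/\lambda)^{1/(\theta-1)},\qquad \Delta:=\min\{LR,A\},\qquad R_\alpha:=\min\{R,(\alpha/\lambda)^{1/\theta}\}.$$

Then $K=L^2R_\alpha^2/\alpha^2=\min\{(LR/\alpha)^2,(A/\alpha)^{2-2/\theta}\}$. Both exponents lie in $[1,2]$, so

$$\Delta/\alpha\le K\le(\Delta/\alpha)^2\qquad\text{whenever }\alpha\le\Delta.\tag{2}$$

## 4 Lower Bounds from a Deleted Block

The following statement contains Theorem 4.1 of Anonymous (2026), with their constants equal to $c_0=2^{-12}$, $C=1$ and $c_1=2^{-15}$.

**Theorem 4.1** (Lower bound under growth)**.** *If $\alpha\le2^{-12}\Delta$ and $d\ge K$, then*

$$\mathfrak T\ \ge\ 2^{-15}\max\left\{K,\ \sqrt{\frac{d\ell}{\rho}},\ \frac{d\ell}{\bar m\rho},\ \sqrt{\frac{Kd}{\rho}}\right\}.$$

The first three terms are the original statement. The fourth appears in their Theorem B7 under further hypotheses, which include $d\ge2\max\{K\ell,K\ell^2/\rho\}$.

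**Proof overview.** Split the coordinates into $k$ blocks, hide a random point $v^{(j)}$ of norm at most $r$ in each, and take

$$F_v(w)=L\max_{j\le k}\|w^{(j)}-v^{(j)}\|.$$

This function grows linearly away from $v$, so it has the required growth on a small enough ball.

*Deleting a block.* Deleting the $j$th term changes an answer only when that term is the selected maximizer. If the expected cost is $T$, there is therefore a block whose deletion changes at most $B=\lfloor4T/k\rfloor$ answers with probability at least $3/4$.

*Comparing the runs.* With that block deleted, the optimizer can only guess $v^{(j)}$. Privacy limits how much $B$ changed answers can improve the guess, and we obtain

$$2\rho B\min\{B,\bar m\}\ \ge\ \lfloor d/k\rfloor\log\frac{Lr}{16\alpha}.$$

*Reading off the terms.* One block of large radius gives the two original privacy terms. With $k\asymp K$ blocks of radius $32\alpha/L$, the right side is still positive. The integer $B$ is then at least one, which gives $T\gtrsim K$ for every $\rho$. Appendix A contains the full proof.

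## 5 Upper Bounds without Restarting

Define

$$\Psi:=\max\left\{1,\sqrt{d/\rho},\,d/(\bar m\rho)\right\}.$$

**Private subgradient estimates.** Set $m:=\min\{\bar m,\lceil\sqrt{2d/\rho}\,\rceil\}$ and $q:=\lceil2d/(\rho m^2)\rceil$. One reply at a point $u$ averages $g_i(u)$ over $m$ independent uniform indices and adds $\mathcal N(0,2L^2I_d/(\rho m^2))$ noise. Let $\widehat g(u)$ be the mean of $q$ independent replies.

**Lemma 5.1** (Estimator)**.** *Each reply is $\rho$-zCDP. Given the preceding history, $\widehat g(u)$ has mean in $\partial F(u)$ and second moment at most $2L^2$. It costs at most $5\Psi$ evaluations.*

**Why one schedule suffices.** Up to an additive error $\alpha$, every instance has quadratic growth.

**Lemma 5.2** (Approximate quadratic growth)**.** *With $\mu:=\alpha/R_\alpha^2$, every $w\in\mathcal W$ satisfies*

$$\mu\operatorname{dist}(w,W^\star)^2\le F(w)-F^\star+\alpha.$$

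We can therefore use the usual schedule for strongly convex objectives.

**Algorithm 1** Weighted Private-Proxy Subgradient Method

1. Let $u_1$ be the public starting point and set $N:=\lfloor16K\rfloor$.
2. **For** $t=1,\dots,N$, set $\eta_t:=\frac4{\mu(t+1)}$ and $u_{t+1}:=\Pi_{\mathcal W}(u_t-\eta_t\widehat g(u_t))$.
3. **Return** $\widehat w:=\frac2{N(N+1)}\sum_{t=1}^N t\,u_t$.

**Theorem 5.3** (Upper bound under growth)**.** *If $\alpha\le\Delta$, then Algorithm 1 is $\alpha$-accurate, and $\mathfrak T\le80K\Psi$.*

This is Theorem 5.3 of Anonymous (2026) with an explicit constant. Appendix B proves it and the two lemmas. Under the hypotheses of Theorem 4.1, the two bounds give $\mathfrak T=\Theta(K)$ when $\rho\gtrsim d$.

## 6 Conclusion

The optimization and privacy terms of the lower bound under growth follow from one comparison, between an instance and the same instance with a block deleted. The upper bound follows from the standard strongly convex analysis, with an additive slack in the growth inequality. For small $\rho$ a gap remains, for example between $\sqrt{Kd/\rho}$ and $K\sqrt{d/\rho}$, and our arguments do not close it.

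## REFERENCES

Anonymous. Growth geometry reduces gradient complexity in differentially private empirical risk minimization. Submission to ICLR 2027, 2026.

Charles H. Bennett, Ethan Bernstein, Gilles Brassard, and Umesh Vazirani. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing*, 26(5):1510–1523, 1997.

Gábor Braun, Cristóbal Guzmán, and Sebastian Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 63(7):4709–4724, 2017.

Mark Bun and Thomas Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *Theory of Cryptography Conference*, pp. 635–658, 2016. Numbering follows arXiv:1605.02065.

Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith. Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography Conference*, pp. 265–284, 2006.

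Vitaly Feldman and Tijana Zrnic. Individual privacy accounting via a Rényi filter. In *Advances in Neural Information Processing Systems 34*, 2021. arXiv:2008.11193.

Ankit Garg, Robin Kothari, Praneeth Netrapalli, and Suhail Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. In *Innovations in Theoretical Computer Science*, 2021. arXiv:2010.01801.

Benjamin Grimmer. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. *SIAM Journal on Optimization*, 2019. arXiv:1712.04104.

Moritz Hardt and Kunal Talwar. On the geometry of differential privacy. In *ACM Symposium on Theory of Computing*, 2010.

Patrick R. Johnstone and Pierre Moulin. Faster subgradient methods for functions with Hölderian growth. *Mathematical Programming*, 2020. arXiv:1704.00196.

Simon Lacoste-Julien, Mark Schmidt, and Francis Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

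Michael Menart and Aleksandar Nikolov. On the gradient complexity of private optimization with private oracles. In *Conference on Learning Theory*, PMLR 336, pp. 5115–5158, 2026.

Alex L. Wang. Optimal subgradient methods for Lipschitz convex optimization with error bounds. arXiv:2512.13863, 2025.

# A Proofs for the Lower Bound

We first compare two runs of the same pair. We then apply the comparison to the block family and choose its parameters.

## A.1 Comparing two runs

**Lemma A1** (One reply)**.** *Fix a history and a batch. Let $P,Q$ be the reply laws for two admissible arrays that differ in $z$ positions. Every measurable $h$ with values in $[0,1]$ satisfies*

$$(\mathbb E_Ph)^2\le e^{2\rho z^2}\,\mathbb E_Qh^2.$$

*Proof.* For $z=0$ this is Jensen's inequality. Let $P',Q'$ be the laws for two arrays differing in one position, let $1\le a<c$, and put $\beta=c/(c-a)$. Hölder's inequality and Definition 3.1 give

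$$\mathbb E_{P'}h^a\le\left\|\frac{dP'}{dQ'}\right\|_{L^\beta(Q')}(\mathbb E_{Q'}h^c)^{a/c}\le e^{\rho(\beta-1)}(\mathbb E_{Q'}h^c)^{a/c}.$$

Since $\beta-1=a/(c-a)$, this says $\|h\|_{L^a(P')}\le e^{\rho/(c-a)}\|h\|_{L^c(Q')}$. Change the $z$ positions one at a time, raising the exponent from $1$ to $2$ in steps of $1/z$. Each step costs a factor $e^{\rho z}$, so $\|h\|_{L^1(P)}\le e^{\rho z^2}\|h\|_{L^2(Q)}$. □

By an *oracle* we mean any Borel map $\mathcal O$ from queries to admissible answers. A pair can be run with any oracle, whether or not it comes from an instance of the class. With the public data fixed, write $\mathbb P_{\mathcal O}$ for the law of this run. The event $\{\widehat w\in S\}$ includes the requirement that the run stops.

**Lemma A2** (Whole run)**.** *Let $\mathcal O,\mathcal O'$ be oracles, and let $Z$ count the queries of a run at which they disagree, including repetitions. For every integer $B\ge0$ and Borel set $S\subseteq\mathbb R^d$,*

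$$\mathbb P_{\mathcal O}(\widehat w\in S,\ Z\le B)^2\le e^{2\rho B\min\{B,\bar m\}}\ \mathbb P_{\mathcal O'}(\widehat w\in S).$$

*Proof.* Put $\gamma=2\rho\min\{B,\bar m\}$. Starting from a history $x$, let $p'_N(x)$ be the probability under $\mathcal O'$ of stopping with output in $S$ within $N$ more rounds. Let $p_N(x,b)$ be the probability under $\mathcal O$ of doing so with at most $b$ more disagreements. We show by induction on $N$ that

$$p_N(x,b)^2\le e^{\gamma b}p'_N(x)\qquad\text{for all }x\text{ and }b\in\{0,\dots,B\}.$$

If the optimizer stops at $x$, both probabilities equal the same indicator. Otherwise $x$ determines the next batch, and hence the number $z$ of disagreements in it. If $N=0$ or $z>b$, the left side is zero. In the remaining case $z\le\min\{B,\bar m\}$, so $2\rho z^2\le\gamma z$. Let $P,Q$ be the laws of the next reply $Y$ under $\mathcal O,\mathcal O'$, and write $xY$ for the extended history. Lemma A1 and the induction hypothesis give

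$$\begin{aligned}p_N(x,b)^2=\big(\mathbb E_P\,p_{N-1}(xY,b-z)\big)^2&\le e^{\gamma z}\,\mathbb E_Q\big[p_{N-1}(xY,b-z)^2\big]\\&\le e^{\gamma b}\,\mathbb E_Q\,p'_{N-1}(xY)=e^{\gamma b}p'_N(x).\end{aligned}$$

Now take $b=B$ at the initial history, average over the seed by Jensen's inequality, and let $N\to\infty$. □

## A.2 The block family

**Proposition A3** (Cost of $k$ blocks)**.** *Let $k\in[d]$ and $r>16\alpha/L$. Suppose that $D:=2r\sqrt k$ satisfies $D\le R$ and $\lambda D^\theta\le2Lr$. Then*

$$\mathfrak T\ge\frac k4\max\left\{1,\ \sqrt{\frac{\Gamma}{2\rho}},\ \frac{\Gamma}{2\bar m\rho}\right\},\qquad\text{where }\ \Gamma:=\lfloor d/k\rfloor\log\frac{Lr}{16\alpha}>0.$$

*Proof. Instances.* Split the coordinates into $k$ blocks of sizes $d_j\ge\lfloor d/k\rfloor$, and write $w=(w^{(1)},\dots,w^{(k)})$. Let $\mathcal W$ be the ball of diameter $D$ centered at the starting point $0$. For $v$ with $\|v^{(j)}\|\le r$ for all $j$, let all $n$ components equal

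$$F_v(w):=\max_{j\le k}L\|w^{(j)}-v^{(j)}\|.$$

This function is convex and $L$-Lipschitz on $\mathbb R^d$. Its unique minimizer is $v\in\mathcal W$, with value $0$. For $w\in\mathcal W$ we have $\|w-v\|\le D\le R$ and

$$F_v(w)\ge\frac L{\sqrt k}\|w-v\|=\frac{2Lr}D\|w-v\|\ge\lambda D^{\theta-1}\|w-v\|\ge\lambda\|w-v\|^\theta.$$

At any $w\in\mathbb R^d$, let $\mathcal O_v$ select the first term attaining the maximum and return its value and gradient, using the subgradient $0$ where that term vanishes. This defines an instance of $\mathfrak F_{\theta,\lambda}(L,R)$ whose public data do not depend on $v$.

*Deleting a block.* Let $\mathcal O_v^{-j}$ be the same rule with the $j$th term omitted. When $k=1$, let it always return $(0,0)$. These oracles are jointly Borel in $(v,w)$, and they have two properties:

1. $\mathcal O_v^{-j}$ does not depend on $v^{(j)}$.
2. $\mathcal O_v^{-j}$ agrees with $\mathcal O_v$ at every query where $\mathcal O_v$ does not select term $j$.

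Fix an $\alpha$-accurate pair with worst-case cost $T$, which we may assume is finite. Draw the $v^{(j)}$ independently and uniformly from their balls of radius $r$, and run the pair with $\mathcal O_v$. Let $Z_j$ count the queries at which $\mathcal O_v$ and $\mathcal O_v^{-j}$ disagree. By property 2, $\sum_j\mathbb EZ_j\le T$. Fix $j$ with $\mathbb EZ_j\le T/k$, and set

$$B:=\lfloor4T/k\rfloor,\qquad S_v:=\{w:\|w^{(j)}-v^{(j)}\|\le4\alpha/L\}.$$

Markov's inequality gives $\mathbb P(Z_j\ge B+1)\le1/4$ and $\mathbb P(F_v(\widehat w)>4\alpha)\le1/4$. Hence

$$\mathbb E_v\,\mathbb P_{\mathcal O_v}(\widehat w\in S_v,\ Z_j\le B)\ge\tfrac12.\tag{3}$$

*Comparing the runs.* By property 1, the run with $\mathcal O_v^{-j}$ is independent of $v^{(j)}$. Conditioning on that run and comparing the volumes of two balls in $\mathbb R^{d_j}$ gives

$$\mathbb E_v\,\mathbb P_{\mathcal O_v^{-j}}(\widehat w\in S_v)\le\left(\frac{4\alpha}{Lr}\right)^{d_j}.\tag{4}$$

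Apply Lemma A2 for each fixed $v$ and average. By Jensen's inequality, (3) and (4),

$$\frac14\le e^{2\rho B\min\{B,\bar m\}}\left(\frac{4\alpha}{Lr}\right)^{d_j}.$$

Since $4^{-d_j}\le1/4$, taking logarithms yields $2\rho B\min\{B,\bar m\}\ge\Gamma$. Thus $B\ge\sqrt{\Gamma/(2\rho)}$ and $B\ge\Gamma/(2\bar m\rho)$. Also $B\ge1$, because $B$ is an integer and $\Gamma>0$. The claim follows from $T\ge kB/4$. □

## A.3 Proof of Theorem 4.1

Put $\kappa:=\Delta/\alpha\ge2^{12}$, so that $\kappa\le K\le\kappa^2$ by (2). We apply Proposition A3 twice.

*One block.* Take $k=1$ and $r=\Delta/(2L)>16\alpha/L$. Then $D=\Delta/L=\min\{R,(L/\lambda)^{1/(\theta-1)}\}$, so $D\le R$ and $\lambda D^\theta\le LD=2Lr$. Since $(\kappa/32)^2\ge4\kappa\ge2+\sqrt K$, we have $\Gamma=d\log(\kappa/32)\ge d\ell/2$. Therefore

$$\mathfrak T\ge\max\left\{\frac18\sqrt{\frac{d\ell}\rho},\ \frac{d\ell}{16\bar m\rho}\right\}.$$

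*Many blocks.* Take $k=\lfloor2^{-12}K\rfloor\in[d]$ and $r=32\alpha/L$. Then $D=64\alpha\sqrt k/L\le\alpha\sqrt K/L=R_\alpha$, so $D\le R$ and $\lambda D^\theta\le\alpha\le2Lr$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have $k\ge2^{-13}K$ and $\Gamma=\lfloor d/k\rfloor\log2\ge d/(4k)$. Therefore

$$\mathfrak T\ge\max\left\{\frac k4,\ \frac14\sqrt{\frac{kd}{8\rho}}\right\}\ge\max\left\{2^{-15}K,\ 2^{-10}\sqrt{\frac{Kd}\rho}\right\}.$$

The two bounds together prove the theorem. □

# B Proofs for the Upper Bound

## B.1 Estimator and growth inequality

*Proof of Lemma 5.1.* We use the Gaussian identity

$$\mathrm D_\beta\big(\mathcal N(x,\sigma^2I_d)\,\|\,\mathcal N(y,\sigma^2I_d)\big)=\frac{\beta\|x-y\|^2}{2\sigma^2}$$

(Bun & Steinke, 2016, Lemma 2.5). Changing one admissible answer moves the batch mean by at most $2L/m$, so the variance $\sigma^2=2L^2/(\rho m^2)$ gives $\rho$-zCDP.

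The mean of the sampled subgradients has expectation $n^{-1}\sum_ig_i(u)\in\partial F(u)$ and norm at most $L$. The averaged noise is independent and centered, with second moment $2dL^2/(\rho m^2q)\le L^2$. This gives both moment claims. Finally,

$$qm\le m+\frac{2d}{\rho m}\le1+\sqrt{\frac{2d}\rho}+\max\left\{\sqrt{\frac{2d}\rho},\frac{2d}{\bar m\rho}\right\}\le5\Psi.\qquad\square$$

*Proof of Lemma 5.2.* Let $\delta=\operatorname{dist}(w,W^\star)$. If $\delta\le R_\alpha$, then $\mu\delta^2\le\alpha$. Otherwise $R_\alpha<\delta\le R$, which forces $\lambda R_\alpha^\theta=\alpha$. Since $\theta\ge2$,

$$F(w)-F^\star\ge\lambda\delta^\theta=\alpha(\delta/R_\alpha)^\theta\ge\mu\delta^2.\qquad\square$$

## B.2 Proof of Theorem 5.3

By (2), $K\ge1$, so $N\ge1$. Write $e_t=\mathbb E[F(u_t)-F^\star]$ and $s_t=\mathbb E\operatorname{dist}(u_t,W^\star)^2\le R^2$, and let $u_t^\star$ be the minimizer nearest to $u_t$. Projection is nonexpansive, so

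$$\operatorname{dist}(u_{t+1},W^\star)^2\le\|u_t-u_t^\star-\eta_t\widehat g(u_t)\|^2.$$

Expanding the square and using Lemma 5.1 and the subgradient inequality gives

$$s_{t+1}\le s_t-2\eta_te_t+2L^2\eta_t^2.$$

Multiply by $t/\eta_t=\mu t(t+1)/4$, and note that $2L^2t\eta_t\le8L^2/\mu=8K\alpha$. This yields

$$2te_t\le\frac\mu4\big[t(t-1)s_t-t(t+1)s_{t+1}\big]+\frac t2\,\mu s_t+8K\alpha.$$

By Lemma 5.2, $\mu s_t\le e_t+\alpha$. Substitute this and sum over $t\le N$. The brackets telescope to a nonpositive number. Dividing by $N(N+1)/2$ and using convexity of $F$, we get

$$\frac32\,\mathbb E[F(\widehat w)-F^\star]\le\frac\alpha2+\frac{16K\alpha}{N+1}\le\frac32\,\alpha.$$

The output is a convex combination of feasible points, so the pair is $\alpha$-accurate. Its cost is at most $5N\Psi\le80K\Psi$. □
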